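\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\PN}{\mathcal{P}_N^{\mathrm{seq}}}
\newcommand{\zs}{z^{\star}}
\newcommand{\vs}{v^{\star}}
\newcommand{\zo}{z^{\circ}}
\newcommand{\vo}{v^{\circ}}

\begin{document}

\title{Finite-Energy Incentive Designs for Followers Who Move in Turn, and a Gevrey Threshold for Their Mean-Field Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sanjari, Bose and Ba\c{s}ar showed, in a quadratic Gaussian game, that a leader who reacts smoothly to the average action of $N$ simultaneous followers needs unbounded energy to incentivize them as $N\to\infty$. We study followers who instead move one at a time and observe earlier actions without noise. They are identical and completely informed, their actions are scalar, and their costs are analytic and single-crossing in a scalar index that the leader influences. For leader strategies that make this index increasing in the average and meet a standard stability condition, the mean-field equilibrium is unique. Whether it describes the large game depends on the Gevrey order of the strategy. Below order $2$, the subgame perfect equilibrium is unique for large $N$ and converges to the mean-field equilibrium. At every order above $2$, an arbitrarily small bonus, independent of $N$, drives all subgame perfect equilibria to a different target. An explicit integral decides which targets can be reached, apart from a borderline case. For a generic $C^\infty$ strategy in this class, the equilibrium average does not converge at all. For separable costs with a nonnegative externality, we compute the least gain needed to raise the average to a given interior target; it is finite. For the quadratic Gaussian game with disclosed observations and sequential moves, we obtain smooth $\epsilon$-optimal incentive strategies whose energy is bounded uniformly in $N$ and $\epsilon$.
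\end{abstract}

\section{Introduction.}

In an incentive Stackelberg game, a leader commits to a rule that ties her action to the actions of her followers, so that their equilibrium produces the outcome she prefers. With one follower, a rule that is affine in the follower's action is typically enough \cite{Basar84,HLO}. Smooth rules of this kind are attractive because a small deviation provokes only a small reaction.

Sanjari, Bose and Ba\c{s}ar \cite{SBB} asked whether such rules survive in a large population. A single follower moves the average action by $O(1/N)$, so the rule apparently needs a slope of order $N$. In a quadratic Gaussian (QG) game, they showed that the mean square of this slope, which they call the \emph{energy}, diverges along every sequence of differentiable incentive strategies \cite[Proposition 1]{SBB}. They then turned to a leader who incentivizes one major follower and, in general, gives up her optimal performance. Mean-field incentive designs have since been studied for linear-quadratic differential games \cite{XS}.

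We return to the original goal of incentivizing the whole population with one smooth rule. We change the information structure: the followers act in turn, and each sees what was done before. Each still acts once, and each still has a direct effect of order $1/N$ on the average. One would therefore expect the same mean-field limit as before. We prove that this is correct for analytic rules and wrong for some, indeed most, infinitely differentiable ones. Backward induction can amplify a perturbation that vanishes to infinite order until single followers become pivotal. The followers then supply the gain that the leader lacks.

Here is the simplest case of our results. Let follower $i$ choose $u^i\in[-1,1]$ at cost $\frac12(u^i)^2-z-u^0$, where $z$ is the average action and $u^0$ is the leader's action. If $u^0\equiv0$, everyone plays $1/N$. Now fix $\zs\in(0,\frac12)$ and $\varepsilon>0$, and let the leader announce
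\[
u^0=\varepsilon\exp\big(-(z-\zs)^{-\alpha}\big)\ \text{ if } z>\zs,\qquad u^0=0\ \text{ otherwise}.
\]
If $\alpha>1$, the equilibrium average tends to $0$. If $0<\alpha<1$, it tends to $\zs$ in every subgame perfect equilibrium, and the leader's payment tends to $0$. In both cases, the only mean-field equilibrium is $z=0$.

Several lines of work are related. Small players are known to be negligible when their actions are observed with noise \cite{FLP,SW}, and closed-loop equilibria of games with nondegenerate idiosyncratic noise converge to weak mean-field equilibria \cite{Lacker}. Without noise, a discontinuous group penalty makes everyone pivotal \cite{Holmstrom}, and a jump in benefits can sustain contributions over time \cite{MM}. Conlon \cite{Conlon} showed that very small departures from optimality support cooperation in smooth finitely repeated games, and Krusell and Smith \cite{KS} constructed step-function equilibria in a smooth infinite-horizon savings game. Our game is smooth and has finitely many stages, its equilibria are exact, and the conclusion holds for all of them.

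The closest work in method is that of Hinnosaar \cite{H1}, who solves sequential contests through a recursion for inverted best responses, under conditions that keep them monotone. We use such a recursion, and study when it stays valid for $N$ steps and what happens when it does not. Hinnosaar \cite{H2} also observed that a small oscillation in demand can substantially change a first mover's quantity. In that example, the aggregate still tends to its competitive value. We know of no earlier Gevrey threshold for the limit of a large game.

\subsection{Contributions.}

All results concern the scalar, noiseless game of Section \ref{sec:model}, under the analyticity and single-crossing conditions of Assumption \ref{as:1}. The first three concern \emph{regular} strategies (Definition \ref{def:reg}) and their perturbations.

\begin{enumerate}
\item For strategies of Gevrey order less than $2$, equilibrium is unique for large $N$ and converges to the mean-field equilibrium at rate $1/N$ (Theorem \ref{th:smooth}).

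\item The order $2$ cannot be raised. A fixed flat bonus at a target $\zs$ sends every equilibrium to $\zs$, provided that an explicit crossing time $T(\zs)$ is less than $1$ (Theorem \ref{th:bonus}). Consequently, a generic regular $C^\infty$ strategy has no limiting outcome (Corollary \ref{cor:generic}).

\item If all followers always prefer a higher index (Assumption \ref{as:2}), then no vanishing perturbation reaches a target with $T(\zs)>1$, whichever equilibrium is selected (Theorem \ref{th:converse}).

\item For an additive index and a nonincreasing best response, finite gain implements every strictly individually rational interior target above the best response. For separable costs with a nonnegative externality, we find the least such gain (Theorem \ref{th:gain}).

\item In the QG game of \cite{SBB}, with disclosed observations and sequential moves, the leader comes within any $\epsilon>0$ of her optimal cost, for large $N$, with energy below $(2+r/q)^2$, where $r,q$ are the followers' cost weights (Theorem \ref{th:QG}).
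\end{enumerate}

The proofs are in the appendices.

\section{A Stackelberg Game with Followers Who Move in Turn $\PN$.}\label{sec:model}

The leader announces a continuous function $\gamma:\U\to\R$, where $\U=[u_-,u_+]$. Followers $1,\dots,N$ then move in that order. Follower $i$ observes $u^1,\dots,u^{i-1}$ and chooses $u^i\in\U$. Finally, the leader plays $u^0=\gamma(z)$, where $z=\frac1N\sum_iu^i$. The leader's cost is a continuous function $c^0(u^0,z)$, and the cost of follower $i$ is
\[
c(u^0,u^i,z)=g\big(u^i,\iota(u^0,z)\big).
\]
We call $v=\iota(u^0,z)$ the \emph{index}. The followers' game depends on $\gamma$ only through the \emph{index map} $\varphi(z)=\iota(\gamma(z),z)$, which must take values in a given open interval $\V$. There is no private information. Section \ref{sec:QG} reduces a stochastic game to this one by disclosure. Subscripts on $g$, $\iota$ and $\mu$ denote partial derivatives.

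\begin{assumption}\label{as:1}\hfill
\begin{enumerate}[label=(\roman*)]
\item $\iota$ is real-analytic near $\R\times\U$, and $\iota_{u^0}>0$.
\item $g$ is real-analytic near $\U\times\V$, and $g_{uu}>0$. The minimizer $b(v)$ of $g(\cdot,v)$ is interior to $\U$.
\item On the set $\{u\ge b(v)\}$, we have $g_v<0$, and $\mu:=-g_u/g_v$ satisfies $\mu_u>0$.
\end{enumerate}
\end{assumption}

Part (iii) says that the index is a good, and imposes the Spence--Mirrlees condition. We write $V(v)=g(b(v),v)$, so that $V'<0$. Our impossibility results need one more condition.

\begin{assumption}\label{as:2}
$g_v<0$ on all of $\U\times\V$.
\end{assumption}

All the conditions on $g$ hold for a \emph{separable} cost $g(u,v)=g_0(u)-v$, where $g_0$ is analytic with $g_0''>0$ and an interior minimizer.

An \emph{equilibrium} is a pure subgame perfect equilibrium of the followers' game. Equilibria exist (Appendix \ref{app:prelim}). The \emph{gain} of $\gamma$ is its Lipschitz constant. For differentiable $\gamma$, the square of the gain bounds the energy of \cite{SBB}.

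\begin{definition}[Implementation]
A strategy $\gamma$ \emph{implements} $(u^{0\star},\zs)$ if $(\gamma(z_N),z_N)\to(u^{0\star},\zs)$ for every sequence of equilibrium averages $z_N$ of $\PN$. A sequence $\gamma_N$ \emph{weakly implements} $(u^{0\star},\zs)$ if $(\gamma_N(z_N),z_N)\to(u^{0\star},\zs)$ for some sequence of equilibrium averages.
\end{definition}

If the target minimizes $c^0$, then a strategy that implements it is asymptotically leader-optimal even under the pessimistic selection of equilibria. Our positive results give implementation, and our negative results exclude weak implementation.

\begin{definition}[Regularity]\label{def:reg}
An index map $\varphi$, or a strategy that induces it, is \emph{regular} if $\varphi$ is $C^1$, $\varphi'>0$ and $(b\circ\varphi)'<1$ on $\U$.
\end{definition}

For regular $\varphi$, the mean-field equation $z=b(\varphi(z))$ has a unique solution $\zo$. Put $\vo=\varphi(\zo)$, $f=\varphi^{-1}$ and
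\begin{equation}\label{eq:F}
F(\tau,v)=f(v)-\tau b(v),\qquad 0\le\tau\le1.
\end{equation}
Regularity gives $\partial_vF>0$, and $F(1,\vo)=0$. If a fraction $\tau$ of the followers has yet to move and the others have contributed $x$ to the average, then the mean-field index of the remaining game is the unique solution of $F(\tau,v)=x$.

A function $\psi$ on a compact interval has \emph{Gevrey order} $s\ge1$ if, for some $A$, we have $|\psi^{(j)}|\le A^{j+1}(j!)^s$ for all $j$. Order $1$ is analyticity. Each class is closed under composition with analytic maps, and under inversion when $\psi'\neq0$ \cite{Komatsu,Rodino}. For $\alpha>0$, the $C^\infty$ function
\[
B_\alpha(t)=\exp(-t^{-\alpha})\ \ (t>0),\qquad B_\alpha(t)=0\ \ (t\le0)
\]
has Gevrey order $1+1/\alpha$ \cite{Rodino}.

\section{A Gevrey Threshold for the Mean-Field Limit.}\label{sec:gevrey}

We first ask when a single follower is negligible.

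\begin{theorem}\label{th:smooth}
Let Assumption \ref{as:1} hold, and let $\varphi$ be regular and of Gevrey order $s<2$. For all large $N$, the game $\PN$ has a unique equilibrium, and in it $\max_i|u^i-\zo|=O(1/N)$.
\end{theorem}

To describe what happens beyond order $2$, fix a regular $\varphi$ and a target $\zs\in(\zo,u_+]$, and put $\vs=\varphi(\zs)$. For $v\le\vs$, define
\begin{equation}\label{eq:h}
\bar u(v)=\max\{u\in\U: g(u,\vs)\le V(v)\},\qquad h(v)=\bar u(v)-b(v).
\end{equation}
Thus $\bar u(v)$ is the largest action that a follower would take to obtain the index $\vs$ in place of $v$. We show in Appendix \ref{app:prelim} that $h(v)\ge c\sqrt{\vs-v}$ on $[\varphi(u_-),\vs]$ for some $c>0$. The \emph{crossing time} of the target is
\begin{equation}\label{eq:T}
T(\zs)=\int_{\vo}^{\vs}\frac{f'(v)}{h(v)}\exp\left(-\int_{\vo}^{v}\frac{b'(w)}{h(w)}\,dw\right)dv.
\end{equation}
It is $O(\sqrt{\zs-\zo})$, so $T<1$ on an interval to the right of $\zo$.

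\begin{theorem}\label{th:bonus}
Let Assumption \ref{as:1} hold. Let $\varphi_0$ be regular and of Gevrey order $s<2$, with mean-field equilibrium $\zo$, and let $\zs\in(\zo,u_+)$. Let $\varphi$ be a regular index map such that
\begin{enumerate}[label=(\alph*)]
\item $\varphi=\varphi_0$ on $[u_-,\zs]$;
\item $\varphi(\zs+t)-\varphi_0(\zs+t)\ge\exp(-o(1/t))$ as $t\downarrow0$;
\item $\varphi$ has Gevrey order $s$ on $[\zs+\delta,u_+]$ for every small $\delta>0$.
\end{enumerate}
Let $z_N$ be any sequence of equilibrium averages under $\varphi$.
\begin{enumerate}[label=(\roman*)]
\item If $T(\zs)<1$, then $z_N\to\zs$.
\item If $T(\zs)>1$ and Assumption \ref{as:2} holds, then $z_N\to\zo$.
\end{enumerate}
\end{theorem}

By (a), the maps $\varphi$ and $\varphi_0$ have the same $\zo$ and the same $T(\zs)$. Regularity is an open condition in $C^1$, and $\iota_{u^0}>0$. The two theorems therefore give the following dichotomy.

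\begin{corollary}\label{cor:alpha}
Let Assumption \ref{as:1} hold, and let $\gamma_0$ be regular and of Gevrey order less than $2$. Let $\zs\in(\zo,u_+)$ satisfy $T(\zs)<1$. For every sufficiently small $\varepsilon>0$, the strategy $\gamma_0+\varepsilon B_\alpha(\cdot-\zs)$ implements $(\gamma_0(\zo),\zo)$ if $\alpha>1$, and implements $(\gamma_0(\zs),\zs)$ if $0<\alpha<1$. In particular, Theorem \ref{th:smooth} fails for every $s>2$.
\end{corollary}

We explain informally where the order $2$ and the formula \eqref{eq:T} come from. Let $f_k(v)$ be the running total from which the last $k$ followers produce the index $v$. The first-order conditions give a recursion for $f_k$, whose linearization has the form $\delta_{k+1}=\delta_k+cN^{-2}\delta_k'$. This is an unstable explicit scheme for a transport equation. In $N$ steps, it multiplies frequencies of order $N^2$ by a factor exponential in $N$. A function of Gevrey order $s$ can have amplitude about $\exp(-N^{2/s})$ at those frequencies, and the two effects balance at $s=2$. That unstable linear schemes can converge for analytic data was observed by Dahlquist \cite{Dahlquist}.

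Once the instability takes hold, the outcome becomes a discontinuous function of the running total. Above a certain threshold, the target is reached. Below it, the outcome is the mean-field index $a$ of the remaining game. A follower will play up to $\bar u(a)$ to stay above the threshold, so the threshold recedes at that speed under backward induction. This gives
\[
-\partial_vF(\tau,a)\,\frac{da}{d\tau}=h(a),\qquad a(0)=\vs.
\]
Since $h$ vanishes like a square root, this equation has a solution that leaves $\vs$ immediately. That solution reaches $\vo$ at time $T(\zs)$, when $T(\zs)\le1$. The proof of Theorem \ref{th:bonus} does not linearize. Its main step is a one-sided growth estimate that holds for the exact, possibly discontinuous, equilibrium correspondence.

The crossing time also limits what any other perturbation can achieve.

\begin{theorem}\label{th:converse}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $\varphi$ be regular. Let $z_N$ be equilibrium averages under arbitrary continuous index maps $\varphi_N$.
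\begin{enumerate}[label=(\roman*)]
\item Suppose that $z_N\to\zs>\zo$, that $\varphi_N(z_N)\to\varphi(\zs)$, and that $\varphi_N\ge\varphi-o(1)$ uniformly on $[u_-,\zs]$, all along some subsequence. Then $T(\zs)\le1$.
\item If $\varphi_N\to\varphi$ uniformly, then every limit point of $z_N$ lies in $\{\zo\}\cup\{z>\zo:T(z)\le1\}$.
\end{enumerate}
\end{theorem}

For most smooth strategies, all targets with $T<1$ occur as limit points, without any perturbation.

\begin{corollary}\label{cor:generic}
Let Assumption \ref{as:1} hold. The open set of regular strategies in $C^\infty(\U)$ contains a dense $G_\delta$ set of strategies with the following property. For each $z\in(\zo,u_+)$ with $T(z)<1$, there is a subsequence of population sizes along which all equilibrium averages tend to $z$. In particular, no sequence of equilibrium averages converges.
\end{corollary}

\section{Incentive Strategies with Finite Energy.}\label{sec:energy}

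We now fix a target $(u^{0\star},\zs)$, such as a minimizer of $c^0$, and ask how much gain it requires. Put $\vs=\iota(u^{0\star},\zs)\in\V$, and suppose that $b(\vs)<\zs<u_+$. The leader thus wants more than the followers would volunteer. For $L\ge0$, consider the classical affine strategy
\[
\gamma_L(z)=u^{0\star}+L(z-\zs).
\]
When $\gamma_L$ is regular, its mean-field equilibrium lies below $\zs$, and we write $T_L$ for the crossing time of $\zs$.

\begin{theorem}\label{th:gain}
Let Assumption \ref{as:1} hold, and let $b(\vs)<\zs<u_+$.
\begin{enumerate}[label=(\roman*)]
\item If $\gamma_L$ is regular and $T_L<1$, then for every $\eta>0$, a $C^\infty$ strategy of gain at most $L+\eta$ implements the target.
\item If $\gamma_L$ is regular, $T_L>1$ and Assumption \ref{as:2} holds, then no sequence of strategies of gain at most $L+o(1)$ weakly implements the target.
\item Suppose that $\V=\R$, $\iota=u^0+e(z)$ and $b'\le0$, and that the target is strictly individually rational, i.e., $g(\zs,\vs)<\sup_vV(v)$. Then $\gamma_L$ is regular and $T_L<1$ for all large $L$.
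\item Suppose that $\V=\R$, $\iota=u^0+e(z)$ with $e'\ge0$, and $g$ is separable. Then $L^\star=\inf\{L>0:T_L<1\}$ is finite. Every gain above $L^\star$ allows implementation by one $C^\infty$ strategy, and no gain below $L^\star$ allows weak implementation.
\end{enumerate}
\end{theorem}

For example, take $c=\frac12(u^i)^2-u^0-e_1z$ with $e_1\ge0$ and $u_-<0<2\zs<u_+$. The equation $T_L=1$ reads $2\zs=L+e_1$, so
\[
L^\star=\max\{2\zs-e_1,\,0\}.
\]
With simultaneous moves, the first-order condition requires the slope $N\zs-e_1$. Moving in turn replaces $N$ by $2$.

\subsection{The QG Game.}\label{sec:QG}

The game in \cite[Section 4]{SBB} has real actions and costs
\[
c^0=r^0(u^0)^2+q^0(u^0+\omega_0+z)^2,\qquad c=r(u^i)^2+q(u^i+u^0+\omega_0+z)^2,
\]
with positive weights. The leader observes $y^i=\omega_0+w^i$ for $i=0,\dots,N$, where $\omega_0,w^0,\dots,w^N$ are independent standard normal variables. Let her publish $y^{0:N}$, and let the followers then move in turn. Put $\hat\omega=\mathbb E[\omega_0\mid y^{0:N}]$, which is nonzero almost surely.

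\begin{theorem}\label{th:QG}
Consider the QG game with published observations and sequential moves. For every $\epsilon>0$, there is $\gamma\in C^\infty(\R)$, independent of $N$ and with $\sup|\gamma'|<2+r/q$, such that the strategy
\[
u^0=-\hat\omega\,\gamma(-z/\hat\omega)
\]
gives the leader an expected cost below $\epsilon$ in every equilibrium, for all large $N$. Its energy is less than $(2+r/q)^2$.
\end{theorem}

Since $c^0\ge0$, these strategies are $\epsilon$-leader-optimal. The order of moves is essential. With published observations, simultaneous moves and a differentiable rule of bounded gain, the first-order conditions give $z=-(\frac{q}{r+q}+o(1))(u^0+\hat\omega+z)$. Then $|\hat\omega|$ is at most a constant times $|u^0|+|u^0+\hat\omega+z|$, and the leader's expected cost stays bounded away from zero. We do not claim that the constant $2+r/q$ is the best possible.

\section{Conclusions and Future Research Directions.}

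In the games studied here, a leader can incentivize an arbitrarily large population with one smooth strategy, provided that the followers move in turn. The mean-field equilibrium predicts the outcome for regular strategies of Gevrey order below $2$. Above that order it can fail, and the crossing time describes what is reachable instead.

We have not settled the borderline cases $s=2$ and $T=1$, or treated vector actions and heterogeneous followers. The mechanism also relies on exact observation and exact optimization. In view of \cite{FLP}, one should expect a fixed amount of noise in each action to destroy it. It would be useful to know how much vanishing noise a given bonus can tolerate.

\appendix

\section{Preliminaries.}\label{app:prelim}

Assumption \ref{as:1} is in force throughout. The letters $c$ and $C$ denote positive constants that do not depend on $N$ or on the stage $k$.

\paragraph{The equilibrium correspondence.} When $k$ followers remain, the \emph{state} is $x=\frac1N\sum_{i\le N-k}u^i\in D_k:=(1-k/N)\U$. Let $\E_k$ be the set of pairs $(x,v)$ such that some equilibrium of this subgame ends with index $v$. We call such a $v$ an \emph{outcome at} $x$. The set $\E_0$ is the graph of $\varphi$. An equilibrium consists of an action and a continuation equilibrium after every action. Hence $(x,v)\in\E_{k+1}$, \emph{with action} $u\in\U$, if and only if $(x+u/N,v)\in\E_k$ and
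\begin{equation}\label{eq:rec}
\text{for every $u'\in\U$, there is $v'$ with }(x+u'/N,v')\in\E_k\text{ and }g(u,v)\le g(u',v').
\end{equation}
The following facts are standard \cite{Harris,Borgers} and follow by induction on $k$. Passing to limits in \eqref{eq:rec} shows that $\E_k$ is compact, and that it has a closed graph as a function of $\varphi$ under uniform convergence. Any minimizer of $g$ over $\{(u,v):u\in\U,\ (x+u/N,v)\in\E_k\}$ satisfies \eqref{eq:rec}, so every state has an outcome.

\paragraph{The function $h$.} For $u\le u_+$, put $\bar g(u,v)=g(\max\{u,b(v)\},v)$. This function is $C^1$ and nondecreasing in $u$, with $\bar g_v<0$. Its rate of substitution is $\bar\mu(u,v)=\mu(\max\{u,b(v)\},v)$.

Let $v<\vs$. Then $\bar g(b(v),\vs)<V(v)$, so $h(v)>0$. Likewise, $\bar u(v)>b(\vs)$. The function $\bar u$ is continuous and nonincreasing. Near $\vs$, we have $V(v)-V(\vs)\ge c(\vs-v)$, $g(u,\vs)-V(\vs)\le C(u-b(\vs))^2$ and $|b(v)-b(\vs)|\le C(\vs-v)$. Therefore
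\begin{equation}\label{eq:sqrt}
h(v)\ge c\sqrt{\vs-v},
\end{equation}
uniformly for $v\le\vs$ in a compact subset of $\V$. For regular $\varphi$ and $a\in[\varphi(u_-),\vs]$, define
\[
M(a)=\exp\int_a^{\vs}\frac{b'}{h},\qquad\Psi(\tau,a)=\tau M(a)-\int_a^{\vs}\frac{Mf'}{h}.
\]
Both functions are continuous, and for $a<\vs$,
\begin{equation}\label{eq:Psi}
\partial_\tau\Psi=M,\qquad\partial_a\Psi=\frac{M\,\partial_vF}{h}>0,\qquad\Psi(\tau,\vo)=(\tau-T(\zs))M(\vo).
\end{equation}

\paragraph{Monotonicity.} The first lemma is a single-crossing argument in the manner of \cite{MS}.

\begin{lemma}\label{lem:mono}
Let $\varphi$ be increasing. Then, for every $k$:
\begin{enumerate}[label=(\roman*)]
\item If $(x_1,v_1),(x_2,v_2)\in\E_k$ and $x_1<x_2$, then $v_1\le v_2$.
\item If $(x,v)\in\E_{k+1}$ with action $u$, then $u\ge b(v)$, and $g(u,v)\le\bar g(N(x'-x),v')$ for all $(x',v')\in\E_k$ with $N(x'-x)<u_+$.
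\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds for $k=0$. Assume it for $k$. We prove (ii) for $k$, and then (i) for $k+1$.

Let $\nu(u')$ be the outcome chosen after $u'$ in \eqref{eq:rec}. By (i), $\nu$ is nondecreasing. Put $w_1=\max\{N(x'-x),u_-\}$, so that $\nu\ge v'$ on $(w_1,u_+]$. The set $S=\{u'\in(w_1,u_+]:u'\ge b(\nu(u'))\}$ contains $u_+$, and $g(u,v)\le\bar g(u',\nu(u'))$ for $u'\in S$. Let $u'\in S$ tend to $\inf S$. If $\inf S=w_1$, we get $g(u,v)\le\bar g(w_1,v')=\bar g(N(x'-x),v')$. Otherwise, let also $u''\uparrow\inf S$. Since $u''\notin S$,
\[
g(u,v)\le\bar g(u',\nu(u''))=\bar g(u'',\nu(u''))+o(1)=V(\nu(u''))+o(1)\le V(v')+o(1).
\]
As $V(v')\le\bar g(\cdot,v')$, the inequality in (ii) follows. If $u<b(v)$, taking $(x',v')=(x+u/N,v)$ would give $g(u,v)\le V(v)$, which is false. This proves (ii).

Now let $(x_1,v_1),(x_2,v_2)\in\E_{k+1}$ with actions $u_1,u_2$. Suppose that $d=N(x_2-x_1)>0$ and $v_1>v_2$. By (i) for $k$, we have $u_2\le u_1-d$. By (ii),
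\begin{equation}\label{eq:sc}
\bar g(u_2,v_2)\le\bar g(u_1-d,v_1).
\end{equation}
This forces $u_2<u_1-d$, so (ii) also gives $\bar g(u_1,v_1)\le\bar g(u_2+d,v_2)$. Hence, for $u\in[u_2,u_1-d]$, the equation $\bar g(u+d,I(u))=\bar g(u_2+d,v_2)$ defines a $C^1$ function $I$ with values in $[v_2,v_1]$, and $I(u_2)=v_2$. Moreover,
\[
\frac{d}{du}\bar g(u,I(u))=|\bar g_v|\,\big[\bar\mu(u,I(u))-\bar\mu(u+d,I(u))\big]\le0,
\]
with strict inequality at $u_2$ because $u_2\ge b(v_2)$. Thus $\bar g(u_1-d,v_1)\le\bar g(u_1-d,I(u_1-d))<\bar g(u_2,v_2)$, which contradicts \eqref{eq:sc}.
\end{proof}

\paragraph{The first-order recursion.} For small $|p|$, let $\beta(v,p)$ be the analytic solution of $\mu(\beta,v)=p$ with $\beta(v,0)=b(v)$. The inverted best responses, in the sense of \cite{H1}, are given by
\begin{equation}\label{eq:fk}
f_0=f,\qquad f_{k+1}(v)=f_k(v)-\frac1N\beta\Big(v,\frac1{Nf_k'(v)}\Big).
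\end{equation}
Each step loses a derivative. We control the loss by a discrete Cauchy--Kovalevskaya argument, with weights adapted from \cite{Walter}.

\begin{lemma}\label{lem:CK}
Let $f$ have Gevrey order $s<2$ on a compact interval $J\subset\V$, and suppose that $F$ in \eqref{eq:F} satisfies $\partial_vF>0$ on $[0,1]\times J$. For large $N$, the functions $f_0,\dots,f_N$ are well defined and smooth on $J$. Uniformly in $k\le N$ and $v\in J$,
\[
f_k(v)=F(k/N,v)+O(1/N),\qquad f_k'(v)=\partial_vF(k/N,v)+o(1).
\]
\end{lemma}

\begin{proof}
Let $\partial_vF$ take values in $[2\theta,\Theta]$, where $\theta>0$. Write $\beta(v,p)=b(v)+p\rho(v,p)$ and $H(v,y)=y^{-1}\rho(v,1/(Ny))$. Then \eqref{eq:fk} reads
\[
f_{k+1}=f_k-b/N-N^{-2}H(v,f_k').
\]
For $v$ in a fixed complex neighborhood of $J$ and $y$ within distance $\theta$ of $[2\theta,\Theta]$, the function $H$ is holomorphic. It and its first derivatives are bounded there, uniformly in large $N$.

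Fix $\sigma\in(s-1,1)$ and $v_0\in J$, and put $R=N^{-\sigma}$. Let $P$ be the Taylor polynomial of $f$ at $v_0$ of degree $N+1$, and let $P_k$ be the iterates of $P$ under \eqref{eq:fk}. The values $f_k(v_0)$ and $f_k'(v_0)$ depend only on the derivatives of $f$ at $v_0$ up to order $k+1$. So it suffices to estimate $P_k(v_0)$ and $P_k'(v_0)$, uniformly in $v_0$. Since $j!\le(N+1)^{j-1}$ for $1\le j\le N+1$, we have, for complex $|v-v_0|\le2R$,
\[
|P'(v)-f'(v_0)|\le A^2\sum_{j\ge2}j\big(2AR(N+1)^{s-1}\big)^{j-1}=o(1).
\]
Cauchy's estimate then gives $|P''|\le1/R$ for $|v-v_0|\le R$.

Put $\Delta=R/(2N)$, $d_k(v)=R-k\Delta-|v-v_0|$ and $p_k=P_k'-P'+(k/N)b'$. We claim that $P_k$ is holomorphic on the disc $\{d_k>0\}$, and that on this disc
\begin{equation}\label{eq:ind}
|p_k|\le\theta/2,\qquad|p_k'|\le(Rd_k)^{-1/2}.
\end{equation}
This is clear for $k=0$. Assume it for all $j<k$. On $\{d_j>0\}$, the value $P_j'$ is within $\theta$ of $[2\theta,\Theta]$, so $G_j=\frac{d}{dv}H(v,P_j'(v))$ is holomorphic there. As $d_j\le R\le1$, we have $|G_j|\le C(Rd_j)^{-1/2}$. Cauchy's estimate on a disc of radius $d_j/2$ gives $|G_j'|\le CR^{-1/2}d_j^{-3/2}$. Now $p_k=-N^{-2}\sum_{j<k}G_j$ and $d_j=d_k+(k-j)\Delta$. Comparison with integrals yields
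\[
\sum_{j<k}d_j^{-1/2}\le\frac{2R^{1/2}}\Delta,\qquad\sum_{j<k}d_j^{-3/2}\le\frac{2d_k^{-1/2}}\Delta.
\]
Hence $|p_k|\le C/(NR)$ and $|p_k'|\le\frac{C}{NR}(Rd_k)^{-1/2}$. Since $NR\to\infty$, this proves \eqref{eq:ind} for large $N$, and shows that $p_k(v_0)=o(1)$. The estimate for $f_k$ follows because $H$ is bounded.
\end{proof}

In particular, $c\le f_k'\le C$. Since $\beta\in\U$, we also have $f_k(\varphi(u_-))\le\min D_k$ and $f_k(\varphi(u_+))\ge\max D_k$, whenever $f=\varphi^{-1}$ and the endpoint in question belongs to $J$.

\begin{lemma}\label{lem:foc}
Let $\varphi$ be increasing, let $f_k$ be as in Lemma \ref{lem:CK}, and let $N$ be large. Let $(x,v)\in\E_{k+1}$ with action $u$, and suppose that $x+u/N=f_k(v)$. Suppose also that every $x''\in D_k$ near $f_k(v)$ belongs to $f_k(J)$ and has only outcomes $\ge f_k^{-1}(x'')$. Then $u=\beta(v,1/(Nf_k'(v)))$ and $x=f_{k+1}(v)$.
\end{lemma}

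\begin{proof}
By Lemma \ref{lem:mono}(ii), $u\ge b(v)>u_-$, and $u$ is a local minimizer on $\U$ of $u'\mapsto\bar g(u',f_k^{-1}(x+u'/N))$. The derivative at $u$ is $g_u(u,v)+g_v(u,v)/(Nf_k'(v))$. If $u=u_+$, this is positive for large $N$, which is impossible. So the derivative vanishes, i.e., $\mu(u,v)=1/(Nf_k'(v))$. The function $\mu(\cdot,v)$ is strictly increasing on $[b(v),u_+]$, and the conclusion follows.
\end{proof}

\section{Proof of Theorem \ref{th:smooth}.}

Apply Lemma \ref{lem:CK} to $f=\varphi^{-1}$ on $J=\varphi(\U)$, so that $D_k\subset f_k(J)$. By Lemma \ref{lem:foc} and induction on $k$, the only outcome at $x\in D_k$ is $f_k^{-1}(x)$, and the equilibrium action at every state is unique. At the initial state, the outcome $v$ solves $f_N(v)=0$. Hence $F(1,v)=O(1/N)$ and $v=\vo+O(1/N)$. Every action on the path equals $\beta(v,O(1/N))=\zo+O(1/N)$. \qed

\section{Proof of Theorem \ref{th:bonus}.}

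Let $f=\varphi_0^{-1}$. Let $F$ and $f_k$ be associated with $f$ on $\varphi_0(\U)$, and let $\xi_k=f_k^{-1}$ on $D_k$. Thus $\xi_k(x)$ is the outcome without the bonus. The sets $\E_k$ refer to the game with the bonus. Step 1 identifies the outcomes below $\vs$, and Step 2 excludes overshooting. Step 3 shows that a gap opens below $\vs$ within $o(N)$ stages, and Step 4 follows its growth.

\paragraph{Step 1.} \emph{If $(x,v)\in\E_k$ and $v<\vs$, then $x=f_k(v)$.}

For $k=0$, this is (a). Assume it for $k$, and let $(x,v)\in\E_{k+1}$ with action $u$ and $v<\vs$. Then $x+u/N=f_k(v)$. At a nearby state $x''$, we have $\xi_k(x'')<\vs$, and every outcome either equals $\xi_k(x'')$ or is at least $\vs$. Lemma \ref{lem:foc} gives $x=f_{k+1}(v)$. It also shows that $u$ is the action taken without the bonus.

\paragraph{Step 2.} \emph{Every outcome at the initial state is at most $\vs+o(1)$.}

Fix a small $\delta>0$. By (c), Lemma \ref{lem:CK} applies to $\varphi^{-1}$ on $[\vs+\delta,\varphi(u_+)]$. Call the iterates $\tilde f_k$, and put $\ell_k=\vs+\delta+kK/N^2$ for a large constant $K$. We claim that, for $(x,v)\in\E_k$,
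\begin{equation}\label{eq:upper}
v>\ell_k\ \text{ or }\ x>\tilde f_k(\ell_k)\quad\Longrightarrow\quad v>\ell_k\ \text{ and }\ x=\tilde f_k(v).
\end{equation}
This holds for $k=0$. Assume it for $k$, and let $(x,v)\in\E_{k+1}$. If $v>\ell_k$, the next state is $\tilde f_k(v)>\tilde f_k(\ell_k)$, and Lemma \ref{lem:foc} gives $x=\tilde f_{k+1}(v)$.

It remains to treat $x>\tilde f_{k+1}(\ell_{k+1})$. Then $x=\tilde f_{k+1}(w)$ for some $w>\ell_{k+1}$. The action $\beta(w,1/(N\tilde f_k'(w)))=b(w)+O(1/N)$ leads to the state $\tilde f_k(w)$, whose only outcome is $w$. By \eqref{eq:rec},
\[
V(v)\le V(w)+CN^{-2}<V(\ell_k)
\]
if $K$ is large. So $v>\ell_k$, and the previous case gives $v=w$. This proves \eqref{eq:upper}.

By regularity of $\varphi$, the function $\varphi^{-1}-b$ is positive on $[\vs,\varphi(u_+)]$. Hence $\tilde f_N>0$ for large $N$, and \eqref{eq:upper} shows that outcomes at $x=0$ are at most $\ell_N=\vs+\delta+K/N$. Let $\delta\downarrow0$.

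\paragraph{Step 3.} \emph{There is $n=o(N)$ such that no pair in $\E_n$ has its index in $(\vs-cN^{-3/2},\vs)$.}

For a constant $\lambda>0$ chosen below, define
\[
W(\xi)=e^{-\lambda N^2(\xi-\vs)},\qquad m_k=\max_{(x,v)\in\E_k}\big(v-\xi_k(x)\big)\,W(\xi_k(x)).
\]
Taking $x=\zs+\eta/N$ in $m_0$ and using (b), we get $\log m_0\ge-o(N)-C\lambda\eta N$ for each fixed $\eta>0$. Thus $\log m_0\ge-o(N)$, and
\[
n:=\Big\lceil\sqrt N+\max\{0,\log_2(1/m_0)\}\Big\rceil=o(N).
\]
We will prove that
\begin{equation}\label{eq:double}
m_{k+1}\ge2m_k\qquad(k<n).
\end{equation}

We first record a localization property. Let $j\le n$ and $(x,v)\in\E_j$, and let $c>0$ be fixed. Then
\begin{equation}\label{eq:loc}
v\ge\vs,\ \ W(\xi_j(x))\ge cm_0\quad\Longrightarrow\quad|x-\zs|+|v-\vs|+|\xi_j(x)-\vs|=o(1),
\end{equation}
uniformly. Indeed, both $\varphi^{-1}(v)$ and $f(\xi_j(x))$ equal $x+O(n/N)$. The first hypothesis gives $x\ge\zs-o(1)$. The second gives $\xi_j(x)\le\vs+o(1)$, and hence $x\le\zs+o(1)$.

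Fix $k<n$, and assume inductively that $m_k\ge m_0$. For $x\in D_{k+1}$, denote the mover's action, cost and marginal cost in the game without the bonus by
\[
\hat u(x)=N\big(f_k(\xi_{k+1}(x))-x\big),\qquad\hat c(x)=g(\hat u(x),\xi_{k+1}(x)),\qquad\hat p(x)=g_u(\hat u(x),\xi_{k+1}(x)).
\]
The first-order condition $\hat p=-g_v/(Nf_k')$ and the identity $\xi_{k+1}(x)=\xi_k(x+\hat u(x)/N)$ give
\begin{equation}\label{eq:env}
c/N\le\hat p\le C/N,\qquad\hat c\,'=-N\hat p.
\end{equation}
Consider the mover's weighted gain from the bonus,
\[
\Phi(x,u,v)=\big(\hat c(x)-g(u,v)\big)\,W(\xi_{k+1}(x)),
\]
on the compact set where $x\in D_{k+1}$, $u\in\U$ and $(x+u/N,v)\in\E_k$. We bound $\max\Phi$ from below in terms of $m_k$, and from above in terms of $m_{k+1}$.

\emph{Lower bound.} Let $(x',v')$ attain $m_k$, and put $\xi=\xi_k(x')$. Since $v'>\xi$, Step 1 gives $v'\ge\vs$, and \eqref{eq:loc} applies. As $\zs$ is interior to $\U$, the state $x_1=f_{k+1}(\xi)$ belongs to $D_{k+1}$. By Lemma \ref{lem:mono}(ii), the mover's equilibrium cost at $x_1$ is at most $\bar g(\hat u(x_1),v')\le\hat c(x_1)-c_1(v'-\xi)$. Hence
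\begin{equation}\label{eq:low}
\max\Phi\ge c_1m_k,
\end{equation}
where $c_1>0$ is a lower bound for $|\bar g_v|$ and does not depend on $\lambda$.

\emph{Upper bound.} Let $(x,u,v)$ maximize $\Phi$. Now write $\xi=\xi_{k+1}(x)$ and $G=\hat c(x)-g(u,v)>0$. For this $x$, the pair $(u,v)$ minimizes the cost, so $(x,v)\in\E_{k+1}$ with action $u$. If $v<\vs$, Step 1 would give $G=0$. So $v\ge\vs$, and \eqref{eq:loc} applies by \eqref{eq:low}. Since $g(u,v)<\hat c(x)=V(\vs)+o(1)$, we get $u=b(\vs)+o(1)$. Thus $x$ and $u$ are interior, and we may vary $x$ while holding $x+u/N$ and $v$ fixed. With $p=g_u(u,v)$, stationarity and \eqref{eq:env} give
\begin{equation}\label{eq:p}
p-\hat p=\lambda N\xi_{k+1}'(x)\,G\ge c\lambda NG.
\end{equation}

Near $(\vs,0)$, define $Q(v,p)=g(u,v)-V(v)$, where $u$ solves $g_u(u,v)=p$. This function is smooth, with $Q(v,0)=0$ and $\partial_pQ=p/g_{uu}$. Hence $\partial_pQ\ge cp$ for $p\ge0$, and $|\partial_vQ|\le Cp^2$. By \eqref{eq:env} and \eqref{eq:p},
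\begin{align*}
V(\xi)-V(v)&=G+Q(v,p)-Q(\xi,\hat p)\\
&\ge c\,\hat p\,(p-\hat p)-C\hat p^{\,2}|v-\xi|\ \ge\ c\lambda G-CN^{-2}|v-\xi|.
\end{align*}
Since $-C\le V'\le-c$, it follows for large $N$ that $v>\xi$ and $v-\xi\ge c_2\lambda G$, where $c_2>0$ does not depend on $\lambda$. Therefore $m_{k+1}\ge c_2\lambda\max\Phi\ge c_1c_2\lambda m_k$. The choice $\lambda=2/(c_1c_2)$ proves \eqref{eq:double}.

It follows that $m_n\ge2^{\sqrt N}$. A pair $(x,v)$ attaining $m_n$ has $v\ge\vs$ and $W(\xi_n(x))\ge c2^{\sqrt N}$, so $\xi_n(x)\le\vs-cN^{-3/2}$. If $(x'',v'')\in\E_n$ and $v''<\vs$, then $x''\le x$ by Lemma \ref{lem:mono}(i). By Step 1, $v''=\xi_n(x'')\le\xi_n(x)$. This completes the step.

\paragraph{Step 4.} \emph{If $T(\zs)<1$, then for large $N$, every outcome at the initial state is at least $\vs$.}

Suppose not, along a subsequence. The set of indices occurring in $\E_k$ is compact and shrinks as $k$ grows. By Step 3, for $n\le k\le N$ it has a largest element $a_k$ below $\vs$, and
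\[
a_N\le\dots\le a_n\le\vs-cN^{-3/2}.
\]
By Step 1, $f_N(a_N)=0$, so $a_N\to\vo$. We claim that
\begin{equation}\label{eq:front}
N\big(f_k(a_k)-f_{k+1}(a_{k+1})\big)\ge\bar u(a_{k+1})\qquad(n\le k<N).
\end{equation}
Otherwise, choose $u'<\bar u(a_{k+1})$ larger than both $b(\vs)$ and the left-hand side. From the state $f_{k+1}(a_{k+1})$, the action $u'$ leads to a state above $f_k(a_k)$, where all outcomes are at least $\vs$. Lemma \ref{lem:mono}(ii) then gives $V(a_{k+1})\le g(u',\vs)<V(a_{k+1})$, a contradiction.

By \eqref{eq:sqrt}, $h(a_{k+1})\ge cN^{-3/4}$. So \eqref{eq:front} and \eqref{eq:fk} give, uniformly in $k$,
\[
N\big(f_k(a_k)-f_k(a_{k+1})\big)\ge h(a_{k+1})-C/N=(1-o(1))\,h(a_{k+1}).
\]
By Lemma \ref{lem:CK}, $[a_{k+1},a_k]$ therefore contains an interval that starts at $a_{k+1}$ and has length
\[
(1-o(1))\frac{h(a_{k+1})}{N\,\partial_vF(k/N,a_{k+1})}=O(1/N).
\]
On this interval, $M$ and $\partial_vF$ vary by factors $1+o(1)$. Also, $h\le h(a_{k+1})+C/N=(1+o(1))h(a_{k+1})$ there, because $\bar u$ is nonincreasing. By \eqref{eq:Psi},
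\[
\Psi\Big(\frac{k+1}N,a_{k+1}\Big)-\Psi\Big(\frac kN,a_k\Big)=\frac{M(a_{k+1})}N-\int_{a_{k+1}}^{a_k}\frac{M(v)\,\partial_vF(k/N,v)}{h(v)}\,dv\le o(1/N).
\]
Summing over $k$ gives $\Psi(1,a_N)\le\Psi(n/N,a_n)+o(1)\le o(1)$. But $\Psi(1,a_N)\to(1-T(\zs))M(\vo)>0$. This contradiction completes the step.

\medskip
Steps 2 and 4 prove (i). For (ii), suppose that $\varphi(z_N)\ge\vs$ infinitely often. By Step 2, $z_N\to\zs$ along that subsequence. This contradicts Theorem \ref{th:converse}(i), whose proof below is independent of the present one. So eventually $\varphi(z_N)<\vs$. Step 1 gives $f_N(\varphi(z_N))=0$, and $z_N\to\zo$. \qed

\section{Proofs of Theorem \ref{th:converse} and Corollary \ref{cor:generic}.}

\paragraph{Theorem \ref{th:converse}.} We use the following guarantee, valid for every $\ell\in\V$ in the game with index map $\varphi_N$:
\begin{equation}\label{eq:guar}
(x,v)\in\E_k,\quad\varphi_N\big(x+\tfrac kNb(\ell)\big)\ge\ell\quad\Longrightarrow\quad v\ge\ell.
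\end{equation}
Moreover, for $k\ge1$, the mover's equilibrium cost is then at most $V(\ell)$. The case $k=0$ is trivial. For $k\ge1$, the action $b(\ell)$ preserves the hypothesis. By induction and Assumption \ref{as:2}, it costs at most $g(b(\ell),\ell)=V(\ell)$. Hence $V(v)\le g(u,v)\le V(\ell)$, where $u$ is the equilibrium action.

For (i), interpolate the equilibrium states linearly as a function of $\tau=k/N$. Along a subsequence, these paths converge uniformly to a Lipschitz path $x(\tau)\in(1-\tau)\U$, with $x(0)=\zs$ and $x(1)=0$. Define $a(\tau)$ by $F(\tau,a(\tau))=x(\tau)$. It is Lipschitz, with $a(0)=\vs$ and $a(1)=\vo$. Choose $\tau_0<\tau_1$ such that $a(\tau_0)=\vs$, $a(\tau_1)=\vo$ and $\vo<a<\vs$ in between.

Fix $\tau\in(\tau_0,\tau_1)$, and let $\ell<a(\tau)$ be close to $a(\tau)$. Then
\[
x(\tau)+\tau b(\ell)=f(\ell)+F(\tau,a(\tau))-F(\tau,\ell)\in(f(\ell),\zs).
\]
So $\varphi$ exceeds $\ell$ at this point. For large $N$, the hypothesis of \eqref{eq:guar} therefore holds on the equilibrium path for all $k/N$ in a neighborhood of $\tau$. The corresponding actions satisfy $g(u,\varphi_N(z_N))\le V(\ell)$, and hence $u\le\bar u(\ell)+o(1)$. Letting $N\to\infty$ and then $\ell\uparrow a(\tau)$, we obtain $-x'\le\bar u(a)$ almost everywhere on $(\tau_0,\tau_1)$.

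Since $x'=\partial_vF\,a'-b(a)$, this means $\partial_vF\,a'\ge-h(a)$. By \eqref{eq:Psi}, $\Psi(\tau,a(\tau))$ is nondecreasing on $[\tau_0,\tau_1]$. Thus $(\tau_1-T(\zs))M(\vo)\ge\tau_0\ge0$, and $T(\zs)\le1$.

For (ii), let $\ell<\vo$ be close to $\vo$. Then $F(1,\ell)<0$, i.e., $\varphi(b(\ell))>\ell$. By \eqref{eq:guar}, every limit point of $z_N$ is at least $\zo$. Part (i) applies to the limit points above $\zo$. \qed

\paragraph{Corollary \ref{cor:generic}.} Let $\mathcal R$ be the set of regular strategies in $C^\infty(\U)$. It is open, and hence a Baire space. By \eqref{eq:sqrt} and dominated convergence, $T$ is jointly continuous in the strategy and the target. So, for rational $z$ in the interior of $\U$, the set $\mathcal A_z=\{\gamma\in\mathcal R:\zo<z,\ T(z)<1\}$ is open.

Let $\mathcal O_{z,j}$ consist of those $\gamma\in\mathcal R$ for which, for some $N\ge j$, all equilibrium averages lie in $(z-1/j,z+1/j)$. This set is open, by the closed graph property in Appendix \ref{app:prelim}. It is dense in $\mathcal A_z$: approximate $\gamma$ by a polynomial, add a small multiple of $B_{1/2}(\cdot-z)$, and apply Corollary \ref{cor:alpha}. Hence
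\[
\bigcap_{z,j}\big(\mathcal O_{z,j}\cup(\mathcal R\setminus\overline{\mathcal A_z})\big)
\]
is a dense $G_\delta$ subset of $\mathcal R$. Its members have the stated property for rational $z$, and hence for all $z$ by a diagonal argument. The last assertion holds because $\{T<1\}$ contains an interval. \qed

\section{Proof of Theorem \ref{th:gain}.}

Part (i) is Corollary \ref{cor:alpha} with $\gamma_0=\gamma_L$, $\alpha=\frac12$ and $\varepsilon$ small.

For (ii), a weakly implementing sequence of gain at most $L+o(1)$ satisfies $\gamma_N\ge\gamma_L-o(1)$ on $[u_-,\zs]$. Since $\iota_{u^0}>0$, Theorem \ref{th:converse}(i) gives $T_L\le1$.

For (iii), $\gamma_L$ is regular for large $L$, and $f'=O(1/L)$. The functions $\bar u$, $h$ and $M$ do not depend on $L$. By strict individual rationality, there is $v_1<\vs$ with $\bar u(v_1)>\zs$. For large $L$, it lies in $\varphi(\U)$. Define $t(a)$ by $\Psi(t(a),a)=0$. Then $t(\vs)=0$, $t(\vo)=T_L$ and $t(v_1)=O(1/L)$. Also, $-t'=(f'-tb')/h>0$, which gives
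\[
\frac{d}{da}\big[f(a)-t(a)b(a)\big]=-t'(a)\,\bar u(a).
\]
If $T_L\ge1$, then $t(a_1)=1$ for some $a_1\in[\vo,v_1)$. Since $\bar u$ is nonincreasing,
\[
\zs-F(1,a_1)=\int_{a_1}^{\vs}(-t')\,\bar u\ \ge\ \bar u(v_1)-O(1/L)>\zs
\]
for large $L$. This contradicts $F(1,a_1)\ge F(1,\vo)=0$.

For (iv), $b$ is constant and $\sup V=\infty$, so (iii) gives $L^\star<\infty$. Every $\gamma_L$ with $L>0$ is regular, and
\[
T_L=\int_b^{\zs}\frac{dz}{\bar u\big(\vs-L(\zs-z)-e(\zs)+e(z)\big)-b}.
\]
The integrand is nonincreasing in $L$, and strictly decreasing for $z$ near $\zs$. So $T_L<1$ for $L>L^\star$, and $T_L>1$ for $0<L<L^\star$. Now apply (i) and (ii). \qed

\section{Proof of Theorem \ref{th:QG}.}

Condition on $y^{0:N}$. This replaces $\omega_0$ by $\hat\omega$, and adds $q^0/(N+2)$ to the leader's cost and $q/(N+2)$ to each follower's cost. Dividing all actions by $-\hat\omega$ reduces the game to the case $\hat\omega=-1$, with the remaining costs multiplied by $\hat\omega^2$.

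Use the index $v=1-z-u^0$, restricted to $v<0$. Its sign convention in $u^0$ is immaterial, since Theorem \ref{th:bonus} concerns only index maps. With $\kappa=q/(r+q)$,
\[
g(u,v)=ru^2+q(u-v)^2,\qquad b(v)=\kappa v,\qquad V(v)=r\kappa v^2.
\]
For $u\ge b(v)>v$, we have $g_v=-2q(u-v)<0$ and $\mu_u=-rv/(q(u-v)^2)>0$. So $g$ satisfies Assumption \ref{as:1} for any bounded $\V\subset(-\infty,0)$ and any sufficiently large $\U$.

Choose $\delta>0$ with $(r^0+q^0)\delta^2<\epsilon$, and take $\zs=1$ and $\vs=-\delta$. First consider the affine index map $-\delta+B(z-1)$, where $0<B<1/\kappa$, and compute $T$ without a bound on the actions. We have
\[
\vo=-\frac{\delta+B}{1-\kappa B},\qquad M(\vo)=\exp\int_{\vo}^{-\delta}\frac{\kappa}{h},\qquad T(1)=\frac{1-1/M(\vo)}{\kappa B}.
\]
Thus $T(1)<1$ if and only if $(1-\kappa B)M(\vo)<1$. The function $h$ does not depend on $B$. From $r\bar u^2+q(\bar u+\delta)^2=r\kappa v^2$, we get
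\[
h(v)\sim\big(\kappa+\sqrt{\kappa(1-\kappa)}\big)|v|\qquad(v\to-\infty).
\]
Hence $M(\vo)=o(|\vo|)$ as $B\uparrow1/\kappa$, and $(1-\kappa B)M(\vo)\to0$. Fix $B<1/\kappa$ with $T(1)<1$, and let $\zo=\kappa\vo$.

Choose an integrable function $\chi:\R\to(0,1]$, of Gevrey order $3/2$ on compact intervals, with $\chi=1$ on $[\zo,1]$ and $B\int_1^\infty\chi<\delta/2$. Such a function exists because Gevrey classes of order above $1$ contain cutoff functions. Put
\[
\varphi_0(z)=-\delta+B\int_1^z\chi,\qquad\varphi=\varphi_0+\varepsilon B_{1/2}(\cdot-1),\qquad\gamma(z)=1-z-\varphi(z).
\]
For small $\varepsilon>0$, the map $\varphi$ is bounded and negative, with $\varphi'>0$ and $\sup\varphi'<1/\kappa$. Hence $\sup|\gamma'|<1+1/\kappa=2+r/q$. The values of $\zo$ and $T(1)$ are unchanged.

Since $\varphi$ is bounded, any action outside a large interval $\U$ is strictly worse than $u=0$, whatever follows. Equilibria with real actions therefore exist, and they restrict to equilibria of the game with actions in $\U$. Enlarge $\U$ so that its interior contains $\zo$, $1$, $\bar u(\vo)$ and $b(\V)$, where $\V\subset(-\infty,0)$ is a bounded open interval containing the ranges of $\varphi_0$ and $\varphi$.

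Theorem \ref{th:bonus}(i) shows that all equilibrium averages of the normalized game tend to $1$. In that game, both $u^0$ and $u^0+z-1$ then tend to $\delta$. The normalized game does not depend on $y^{0:N}$, so the leader's expected cost is at most
\[
\mathbb E[\hat\omega^2]\big((r^0+q^0)\delta^2+o(1)\big)+\frac{q^0}{N+2}.
\]
Since $\mathbb E[\hat\omega^2]\le1$, this is below $\epsilon$ for large $N$. Finally, $\partial u^0/\partial z=\gamma'(-z/\hat\omega)$, which gives the energy bound. \qed

\end{document}
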